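# Low-Pass Filtering Amplifies Privacy: A Noise Threshold for DPSGD with Perturbed Checkpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially Private Stochastic Gradient Descent (DPSGD) is often combined with a low-pass filter, which is accounted for as post-processing. Such accounting cannot certify a noise multiplier $\sigma$ much below one. We show that this floor can be lowered when only slightly perturbed checkpoints are released. Consider $T$ steps of size $\eta$ with independent minibatches, sampling rate $q$, and $L$-smooth, possibly non-convex, per-sample losses. Once $\sigma^2$ exceeds $q+\eta L$ by a logarithmic factor, the checkpoints satisfy approximate Gaussian differential privacy with the full-batch parameter $q\sqrt T/\sigma$, up to a factor arbitrarily close to one. A cascade of $p$ moving averages with time constant $\tau$ replaces $\eta L$ by $\min\{\eta L,(\eta L/\tau^p)^{1/(p+1)}\}$. For $\eta L\le1$ and long enough runs, an explicit attack shows that this quantity is the correct threshold up to logarithmic factors. Without a filter, we also prove that the checkpoint perturbation is necessary in high dimension. For arbitrary losses, the same guarantee holds with all iterates public if gradients are evaluated at dithered iterates, and the filter shrinks the required dither by a factor of order $\tau^p$.

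## 1 Introduction

Models trained on personal records can disclose which records they saw. The usual protection is DPSGD (Abadi et al. 2016), which clips each per-sample gradient to norm $C$ and adds Gaussian noise to the minibatch average. A small $C$ biases the gradient, and a large $C$ requires more noise. The exchange rate between these errors is the *noise multiplier* $\sigma$, the ratio of the noise to the largest contribution of one sample. A smaller multiplier allows less noise and a larger clipping threshold at the same time.

Several methods try to improve this trade-off by signal processing. Zhang et al. (2024) pass the noisy gradients through a low-pass filter. Xu et al. (2025) add per-sample momentum before clipping, which gives DP-PMLF. Both analyze privacy before the filter, as if every noisy gradient were public. That analysis forces $\sigma\gtrsim1/\sqrt{\ln(1/q)}$ at constant $\epsilon$, because each participation of a sample is a visible spike in the gradient stream. When $q\sqrt T\ll1$, this is far more noise than full-batch training needs.

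A spike is mostly a high-frequency signal, so a low-pass filter might hide it. There are two obstacles. A filter can be inverted. Moreover, even if the iterates are hidden, a non-convex loss can detect spikes during training and record them in the final model (Annamalai 2024).

In this work, we determine when these obstacles can be overcome. We add a little Gaussian noise to each released checkpoint and analyze the filter inside the training loop. Our contributions are the following.

- **Full-batch privacy from small batches.** For smooth per-sample losses and $\sigma^2\gtrsim q+\eta L\ln(T/\delta)$, sufficiently spaced checkpoints have the Gaussian privacy parameter of full-batch training, with the sharp leading constant and an additive $\delta$. Neither convexity nor a bounded domain is needed, and clipping may be active.
- **A privacy gain from the filter.** A slow cascade of $p$ moving averages replaces $\eta L$ by $(\eta L/\tau^p)^{1/(p+1)}$. If gradients are evaluated at dithered iterates, neither smoothness nor hidden iterates are required.
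- **Matching attacks.** For $\eta L\le1$, $\delta\le q/8$ and long enough runs, this dependence on $\eta L$ and $\tau$ is optimal up to logarithms. Without a filter, we also give nearly matching lower bounds on the privacy loss below the threshold when $q\le\eta L$, and on the checkpoint noise in high dimension.

## 2 Related Work

**Filtering and Sampling in DPSGD:** The filters of Zhang et al. (2024) and Xu et al. (2025) are meant to improve utility under an unchanged privacy guarantee. With all steps public, Poisson-sampled DPSGD has limiting Gaussian privacy parameter $q\sqrt{T(e^{1/\sigma^2}-1)}$ (Bu et al. 2020), which deteriorates rapidly for $\sigma<1$. Ertan and van Dijk (2026) prove lower bounds on the noise in the standard worst-case adversary model.

**Hidden-State Privacy:** Feldman et al. (2018) introduced the idea of absorbing a displacement gradually into later noise. Altschuler and Talwar (2022) and Ye and Shokri (2022) obtain time-uniform bounds for convex problems. Chien and Li (2025) do so for non-convex problems on bounded domains. Kong and Ribero (2024) spread each participation over later steps for cyclic batches and weakly convex smooth losses. Their result is the closest to Theorem 1(i), but it uses neither secret sampling nor a filter.

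Steinke et al. (2024) propose the privacy of linear losses as a heuristic for the last iterate, and give counterexamples to it. Annamalai (2024) shows that unrestricted non-convex losses admit no hidden-state gain. Our threshold locates the transition between these behaviors for smooth losses.

**Amplification for Correlated Noise:** Choquette-Choo et al. (2024, 2025) analyze subsampled matrix mechanisms. We borrow two ideas from them: domination of adaptive vector queries by a scalar Gaussian mixture, and control of posterior participation probabilities. Our dithered algorithm is such a mechanism. The new step is to dominate hidden, nonlinear, filtered training by a matrix mechanism whose Gram matrix has small entries and row sums close to one.

## 3 Preliminaries

### Empirical Risk Minimization (ERM)

The objective $f$ is the average of per-sample losses $f^{(\xi)}:\mathbb R^d\to\mathbb R$. We write $\mathrm{clip}(v,C)$ for the projection of $v$ onto the ball of radius $C$. This map is $1$-Lipschitz. Each result states which of the following assumptions it uses.

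**Assumption 1 (Per-Sample Smoothness).** For every possible sample $\xi$, the gradient $\nabla f^{(\xi)}$ is $L$-Lipschitz. We put $\lambda=\eta L$.

**Assumption 2 (Bounded Expansion).** For every possible $\xi$, the map $x\mapsto x-\eta\,\mathrm{clip}(\nabla f^{(\xi)}(x),C)$ is $(1+\lambda_0)$-Lipschitz.

For $C$-Lipschitz, $L$-smooth, $\varrho$-weakly convex losses and $\eta\le1/L$, Assumption 2 holds with $\lambda_0=\eta\varrho$.

### Differential Privacy (DP)

Neighboring datasets are $D$ and $D'=D\cup\{\xi^*\}$, where $|D'|=n$. The batch size is $B<n$, and $q=B/n$.

**Definition 1 (DP).** A pair of distributions $(P,Q)$ is $(\epsilon,\delta)$-DP if, for all events $S$, both $P(S)\le e^\epsilon Q(S)+\delta$ and $Q(S)\le e^\epsilon P(S)+\delta$. An algorithm has this property if its output distributions on every neighboring pair do.

**Definition 2 (Approximate Gaussian DP).** Let $\delta_\mu(\epsilon)$ be the least $\delta$ for which $(\mathcal N(\mu,1),\mathcal N(0,1))$ is $(\epsilon,\delta)$-DP. A pair or an algorithm is $(\mu,\delta)$-GDP if it is $(\epsilon,\delta_\mu(\epsilon)+\delta)$-DP for every $\epsilon\ge0$.

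The case $\delta=0$ is the Gaussian DP of Dong, Roth, and Su (2022). A Gaussian tail bound shows that $(\mu,\delta)$-GDP implies $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\,2\delta)$-DP. Both definitions are preserved by post-processing and by data-independent mixing.

**Lemma 1 (Convexity Inequality; Kahane 1985).** Let $(X_i)$ and $(Y_i)$ be finite centered Gaussian vectors with $\mathbb EX_iX_j\le\mathbb EY_iY_j$ for all $i,j$. For weights $a_i\ge0$ and convex $F:[0,\infty)\to\mathbb R$ of at most polynomial growth,
$$\mathbb EF\Big(\sum_ia_ie^{X_i-\mathbb EX_i^2/2}\Big)\le\mathbb EF\Big(\sum_ia_ie^{Y_i-\mathbb EY_i^2/2}\Big).$$

## 4 Motivation

**The Floor on DP Noise.** Let $\sigma_{DP}$ be the standard deviation of the noise added to the minibatch average. Exchanging one member of the batch changes this average by at most $2C/B$, so the noise multiplier is
$$\sigma=\frac{B\sigma_{DP}}{2C}.$$
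Full-batch training with the same $\sigma_{DP}$ has Gaussian privacy parameter
$$\mu_{\rm full}=\frac{2C\sqrt T}{n\sigma_{DP}}=\frac{q\sqrt T}{\sigma}.$$
Now take linear losses on $\mathbb R$ with slope $C$ for $\xi^*$ and $-C$ for all other samples. With probability $q$, the first noisy gradient is shifted by $1/\sigma$ standard deviations. It exceeds the shifted mean with probability at least $q/2$ under $D'$ and at most $e^{-1/(2\sigma^2)}$ under $D$. Any $(\epsilon,\delta)$-DP guarantee for the gradient stream with $\delta\le q/4$ therefore has
$$\epsilon\ge\frac1{2\sigma^2}-\ln\frac4q, \tag{1}$$
however small $\mu_{\rm full}$ is.

**Hiding a Spike.** A smooth loss needs about $1/\lambda$ steps to react to a displacement, and a filter can slow the reaction further. A spike can then be imitated by a small push spread over a window of $w$ steps. This push is only $1/(\sigma\sqrt w)$ standard deviations long. If that number is small, the participation times stay secret, and only their average effect is visible. The average effect is what full-batch training reveals.

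## 5 Our Proposed Approach

Algorithm 1 is DP-PMLF with a perturbed release step. We use a time-invariant filter started from rest, so the initialization correction of Xu et al. (2025) is omitted.

> **Algorithm 1: DP-PMLF with perturbed checkpoints**
>
> **Require:** public $x_0$, step size $\eta$, momentum weights $\hat\beta_0,\dots,\hat\beta_{k-1}\ge0$ summing to one, filter $h$, checkpoint times $\mathcal T$, checkpoint multiplier $r$, and $C,B,T,\sigma_{DP}$.
>
> **For** $t=0,\dots,T$:
>
> 1. If $t\in\mathcal T$, release $\tilde x_t=x_t+r\eta\sigma_{DP}\,\tilde g_t$. If $t=T$, stop.
> 2. Draw a fresh, secret, uniformly random batch $\mathcal B_t$ of $B$ distinct samples.
> 3. For $\xi\in\mathcal B_t$, set $v_t^{(\xi)}=\sum_{j<k}\hat\beta_j\nabla f^{(\xi)}(x_{t-j})$.
> 4. Set $\bar v_t=\frac1B\sum_{\xi\in\mathcal B_t}\mathrm{clip}(v_t^{(\xi)},C)+\sigma_{DP}\,g_t$.
> 5. Set $x_{t+1}=x_t-\eta\sum_{j\le t}h_j\bar v_{t-j}$.

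All $g_t,\tilde g_t$ are independent $\mathcal N(0,I_d)$ vectors, and iterates with negative indices equal $x_0$.

**Checkpoint Release (line 1):** The times $\mathcal T$ do not depend on the data. We call the algorithm as written the *hidden mode*. In the *public mode*, every time is a checkpoint and line 3 uses $\tilde x_{t-j}$ in place of $x_{t-j}$.

**Low-pass Filtering (line 5):** The impulse response $h$ is absolutely summable and sums to one. We identify a sequence with its power series, so $H(z)=\sum_jh_jz^j$, products are convolutions, and norms refer to coefficients. We measure attenuation of high frequencies by
$$V_p=\|(1-z)^pH\|_1 .$$
*Vanilla DPSGD* has $k=1$ and $H=1$. The *cascade* of order $p\ge1$ and time constant $\tau\ge1$ is
$$H(z)=\Big(\frac{1/\tau}{1-(1-1/\tau)z}\Big)^p .$$
It has $V_0=1$ and $V_p\le(2/\tau)^p$, since one factor multiplied by $1-z$ has $\ell_1$ norm $2/\tau$. The case $p=1$ is ordinary momentum.

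## 6 Theoretical Analysis

Fix $\gamma\in(0,1]$ and $\delta\in(0,1)$, and put $\ell=\ln(2T/\delta)$.

**Definition 3 (Admissible Window).** For an integer $p\ge0$, let $c=(10/\gamma)\lceil10\cdot2^p/\gamma\rceil^p$. For an integer $w\ge1$, let $\Theta=V_pw^{p+1}$. The window $w$ is *admissible* if, for some $p$ and some integer $1\le m\le w$, checkpoints are at least $m$ steps apart, $r\ge c\Theta/\sqrt m$, and one of the following holds:

- **(a)** The mode is hidden, Assumption 1 holds, and $c\lambda\Theta\le1$.
- **(b)** The mode is public, so $m=1$. The gradients are arbitrary measurable functions.
- **(c)** The algorithm is vanilla DPSGD in hidden mode, $p=0$, Assumption 2 holds, and $c\lambda_0w\le1$.

The analysis rests on three lemmas, proved in the appendix. The first constructs a schedule $u$ for imitating a spike. The sequence $\psi$ is the resulting error in the iterates.

**Lemma 2 (Spreading a Spike).** Let $\gamma'\in(0,1)$ and $E=\lceil2^p/\gamma'\rceil^p\,\Theta$. There is a polynomial $u$ such that $u$ and $\psi=zH(1-u)/(1-z)$ satisfy
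$$\|u\|_1\le1+\gamma',\quad\|u\|_\infty\le\frac{1+\gamma'}w,\quad\|\psi\|_1\le E,\quad\|\psi\|_\infty\le\frac Ew,\quad\|(1-z)\psi\|_1\le\frac{2E}w .$$

For a matrix $A$ with $T$ columns, let $P_A$ and $Q_A$ be the laws of $Ab+\sigma g$ and $\sigma g$. Here $b$ has independent $\mathrm{Bernoulli}(q)$ entries, and $g$ is an independent standard Gaussian vector.

**Lemma 3 (Reduction to a Linear Mechanism).** If $w$ is admissible, there is an entrywise nonnegative matrix $A$ whose Gram matrix $K=A^\top A$ satisfies
$$\max_{i,j}K_{ij}\le\frac{1+\gamma}{w},\qquad\max_i\sum_jK_{ij}\le1+\gamma, \tag{2}$$
and such that every $(\epsilon,\delta')$-DP guarantee for $(P_A,Q_A)$ also holds for Algorithm 1.

*Proof Sketch.* We couple the run on $D'$ with a run on $D$ whose noise is shifted so that all checkpoints agree. The shifts imitate the spikes, together with the gradient differences that the spikes cause. Admissibility makes this feedback a convergent geometric series. Lemma 1 then replaces each adaptive vector shift by a scalar bound on its length. $\square$

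**Lemma 4 (Privacy of the Linear Mechanism).** Let $A$ be entrywise nonnegative and satisfy (2). Then $(P_A,Q_A)$ is $(\mu,\delta)$-GDP with $\mu^2=8(qT+\ell)(q+\ell/w)/\sigma^2$. If $\sigma^2\ge100(q+\ell/w)/\gamma^2$, it is also $((1+\gamma)\mu_{\rm full},\delta)$-GDP.

*Proof Sketch.* For the second claim, we reveal the output in continuous time. With high probability, no posterior participation probability ever exceeds $qe^{\gamma/4}$. The likelihood ratio then accumulates almost no more variance than it does for a full batch. $\square$

### Privacy Analysis

**Theorem 1 (Privacy Guarantee).** Let $w$ be admissible.

1. **(i)** For every $\sigma>0$, Algorithm 1 is $(\mu,\delta)$-GDP with $\mu^2=8(qT+\ell)(q+\ell/w)/\sigma^2$.
2. **(ii)** If $\sigma^2\ge\dfrac{100}{\gamma^2}\Big(q+\dfrac\ell w\Big)$, it is $(\mu,\delta)$-GDP with $\mu=(1+\gamma)\dfrac{q\sqrt T}{\sigma}$.

*Proof.* Apply Lemma 4 to the matrix from Lemma 3. $\square$

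For a cascade, define the reaction time
$$w_*=\max\big\{1/\lambda,\ (\tau^p/\lambda)^{1/(p+1)}\big\}.$$
When $\tau=1$ and $\lambda\le1$, there is no filter and $w_*=1/\lambda$.

**Corollary 1 (Noise Threshold).** Consider a cascade in hidden mode under Assumption 1, with $\sigma\le1$. There is $c'=c'(p,\gamma)$ such that Algorithm 1 is $((1+\gamma)\mu_{\rm full},\delta)$-GDP whenever
$$\sigma^2\ge c'(q+\ell/w_*),\qquad r^2\ge c'\ell/\sigma^2,$$
and checkpoints are at least $c'\ell/\sigma^2$ steps apart.

*Proof.* Take $m=w=\lceil200\ell/(\gamma\sigma)^2\rceil$. Then $w/w_*\le400/(\gamma^2c')$, which is small for large $c'$. If $w_*=1/\lambda$, use order $0$ in Definition 3, so that $\Theta=w$ and $\lambda\Theta=w/w_*$. Otherwise use order $p$. Then $\lambda\Theta\le2^p(w/w_*)^{p+1}$, and $\Theta\le w$ because $\tau\ge w_*\ge2w$. In both cases $w$ is admissible and Theorem 1(ii) applies. $\square$

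**Remark (Size of the perturbation).** The required checkpoint noise has standard deviation $O(\sqrt\ell)\,\eta C/B$ per coordinate. The quantity $\eta C/B$ is the displacement caused by one clipped gradient.

**Remark (Arbitrary losses).** In public mode with $\sigma\le1$, take the same $w$. Theorem 1(ii) then needs only $\sigma^2\ge200q/\gamma^2$ and $r\ge c(2/\tau)^pw^{p+1}$. The required dither vanishes as the filter slows. Some dither is needed, since with $r=0$ the filter can be inverted and (1) applies.

**Remark (Leading constant).** For vanilla DPSGD on the linear losses of Section 4, the rescaled final checkpoint is $\mathcal N(0,\sigma^2(T+r^2))$, shifted under $D'$ by an independent $\mathrm{Binomial}(T,q)$ variable. When $q/\sigma^2\to0$ and $r^2/T\to0$, threshold tests attain the Gaussian trade-off with parameter $\mu_{\rm full}$. The leading constant is therefore sharp.

### Convergence Analysis

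The checkpoint noise does not change the order of the optimization error.

**Corollary 2 (Convergence Bound).** Consider vanilla DPSGD under Assumption 1. Suppose that $f(x_0)-\inf f\le\Delta$ and that the mean squared per-sample gradient norm is at most $G^2$ everywhere. Given $\mu>0$, put $\Gamma=\sqrt d/(n\mu)$ and $\Lambda=\sqrt{L\Delta}/(C\Gamma)$. If
$$T\ge20\Lambda,\qquad BT\ge\Gamma^{-2}+50n\mu^2+32n\mu\sqrt{\ell\Lambda},$$
then, for suitable $\eta,\sigma_{DP},r$, one checkpoint $\tilde x$ at a uniformly random time in $\{0,\dots,T-1\}$ is $(\mu,\delta)$-GDP and satisfies
$$\mathbb E\|\nabla f(\tilde x)\|^2=O\big(\sqrt{L\Delta}\,C\Gamma+G^4/C^2\big).$$

**Remark.** These are the noise and bias terms of the usual full-batch bound. For $B=1$, $d=n$ and constant remaining parameters, $\tilde O(n^{5/4})$ steps suffice. By (1), certifying the same noise calibration for the gradient stream needs $\tilde\Omega(n^2)$ steps. This comparison fixes the batch size. We do not claim an improvement over large-batch training.

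### Lower Bounds

**Theorem 2 (Attacks).** Let $k=1$, $x_0=0$ and $0<\lambda=\eta L\le1$. Release only $\tilde x_T$, in hidden mode. In each case below, there are neighboring datasets with $L$-smooth, $C$-Lipschitz losses on which $(\epsilon,\delta)$-DP implies the stated bound.

**(a) The threshold.** For a cascade with $d=1$, $T\ge4w_*+2p\tau$, $r^2\le T$ and $\delta\le q/8$,
$$\epsilon\ge\frac{c_p}{w_*\sigma^2}-\ln\frac{24}q,$$
where $c_p>0$ depends only on $p$.

**(b) Below the threshold.** For vanilla DPSGD with $d=1$, $qT\ge16$, $r^2\le qT/\lambda$ and $\delta\le1/4$, suppose that $\theta:=\lambda/(2048\sigma^2)\ge6+\ln(1/(q\lambda))$. Then
$$\epsilon\ge\theta qT/32 .$$
Moreover, some membership test has both error probabilities at most $3e^{-qT/8}$.

**(c) The checkpoint noise.** For vanilla DPSGD with $T\ge r^2+2$, $\delta\le q/4$ and all sufficiently large $d$,
$$\epsilon\ge\frac1{2048\,\sigma^2(1+r^2)}-\ln\frac4q .$$

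**Remark.** Part (a) matches the term $\ell/w_*$ in Corollary 1 up to logarithms. Part (c) does the same for $r^2$ when $\sigma$ is small, and shows that a floor like (1) survives for the unperturbed final model, however small $\lambda$ is. Part (b) matches Theorem 1(i) with $\gamma=1$, $w=\lfloor1/(10\lambda)\rfloor$ and $r=10\sqrt w$. For $q\le\lambda\le1/10$, the worst-case privacy loss in the regime of (b) is thus $\tilde\Theta(qT\lambda/\sigma^2)$.

## 7 Conclusion and Future Work

With perturbed checkpoints and smooth losses, the floor on the noise multiplier is set by how quickly training can react to one sample. A slow low-pass filter lengthens this reaction time and lowers the floor. Our constants are not optimized, logarithmic gaps remain, and we report no experiments. Lemma 3 reduces numerical accounting to an explicit Gaussian mixture. Shuffled batches, adaptive preconditioners, and the exact privacy loss below the threshold for filtered training remain open.

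## Appendix A: Proof of Lemma 2

Let $u_w=(1+z+\dots+z^{w-1})/w$ and $\rho_w=(1-u_w)/(1-z)$. The polynomial $\rho_w$ has coefficients in $[0,1]$ that sum to $(w-1)/2$. Put $W=\lceil2^p/\gamma'\rceil w$ and define $u$ by
$$1-u=(1-u_w)(1-u_W)^p .$$
Since $(1-u_w)u_W=\rho_w(1-z^W)/W$, we have
$$u=u_w+\frac{\rho_w(1-z^W)}W\sum_{j<p}(1-u_W)^j .$$
The sum has $\ell_1$ norm at most $2^p$. The factor before it has $\ell_1$ norm at most $w/W$ and $\ell_\infty$ norm at most $1/W$. This gives both bounds on $u$.

The other three bounds follow from $E=V_p\,wW^p$ and
$$\psi=z\,[(1-z)^pH]\,\rho_W^p\,\rho_w,\qquad(1-z)\psi=z\,[(1-z)^pH]\,\rho_W^p\,(1-u_w).\qquad\square$$

## Appendix B: Proof of Lemma 3

Put $\gamma'=\gamma/10$, $\kappa=(1+\gamma')/(1-\gamma')$ and $s=2\eta C/B$. Then $s\sigma=\eta\sigma_{DP}$, and the constant of Lemma 2 is $E=\gamma'c\Theta$.

**Step 1: Isolating the extra sample.** At each step, draw a uniform ordered tuple of $B$ distinct samples from $D$. Under $D$, this is the batch. Under $D'$, draw an independent $b_t\sim\mathrm{Bernoulli}(q)$ and replace the last entry by $\xi^*$ if $b_t=1$. The result is a uniform batch from $D'$. The tuples have the same law under both datasets, so we may condition on them.

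With $y_t=B\bar v_t/(2C)$, the run on $D'$ is
$$y_t=\mathcal G_t(x)+b_tU_t(x)+\sigma g_t,\qquad x_{t+1}=x_t-s(h*y)_t . \tag{3}$$
Here $\mathcal G_t$ is the sum of the tuple's clipped momenta divided by $2C$. The term $U_t$ is a difference of two clipped momenta divided by $2C$, so $\|U_t\|\le1$. The run on $D$ is (3) with $b=0$. In case (a),
$$\|\mathcal G_t(x)-\mathcal G_t(x')\|\le\frac\lambda s\sum_j\hat\beta_j\|x_{t-j}-x'_{t-j}\| . \tag{4}$$

**Step 2: A run on $D$ with the same checkpoints.** In cases (a) and (b), take $u,\psi$ from Lemma 2. Let $x'$ be the run on $D$ driven by noise $g',\tilde g'$, defined recursively by
$$e_t=\mathcal G_t(x)-\mathcal G_t(x')+b_tU_t(x),\qquad g'_t=g_t+\frac{(u*e)_t}\sigma,\qquad\tilde g'_t=\tilde g_t-\frac{(\psi*e)_t}{r\sigma}.$$
This is well defined because $\psi_0=0$. We have $y-y'=e-u*e$, and hence $x-x'=-s\,\psi*e$. The choice of $\tilde g'$ therefore makes all checkpoints equal.

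In case (b), gradients are evaluated at these common checkpoints, so $\|e_t\|\le b_t$. Put $R=1$ in that case. In case (a), (4) gives
$$\|e_t\|\le b_t+\lambda\,(\hat\beta*|\psi|*\|e\|)_t .$$
Induction on $t$ gives $\|e_t\|\le(R*b)_t$, where $R=\sum_{j\ge0}(\lambda\hat\beta*|\psi|)^{*j}$. Since $\lambda\|\psi\|_1\le\lambda E\le\gamma'$, we have $\|R\|_1\le1/(1-\gamma')$.

Give $A$ one *training row* for each $t<T$, with $j$th entry $(|u|*R)_{t-j}$. Give it one *checkpoint row* for each $t\in\mathcal T$, with $j$th entry $(|\psi|*R)_{t-j}/r$. Entries with negative lag are zero. The shift of the noise vector belonging to row $i$ then has norm at most $(Ab)_i/\sigma$.

In case (c), $E=w$. Let $\Phi_t(x)=x-s\mathcal G_t(x)$, which is $(1+\lambda_0)$-Lipschitz as an average of such maps. Define instead
$$e_t=\frac{\Phi_t(x'_t)-\Phi_t(x_t)}s+b_tU_t(x),\qquad g'_t=g_t+\frac{e_t}{w\sigma},\qquad\tilde g'_t=\tilde g_t+\frac{x_t-x'_t}{rs\sigma}.$$
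The checkpoints agree, and $x'_{t+1}-x_{t+1}=s(1-1/w)e_t$. Since $\lambda_0w\le\gamma'$, we get $\|e_t\|\le b_t+\alpha\|e_{t-1}\|$ with $\alpha=1-(1-\gamma')/w$. The same shift bound holds with training entries $\alpha^{t-j}/w$ for $j\le t$ and checkpoint entries $\alpha^{t-1-j}/r$ for $j<t$.

**Step 3: The Gram matrix.** In all cases, the two blocks of $A$ obey the following bounds.

| Block | Entries | Row sums | Column sums |
|---|---|---|---|
| Training | $\kappa/w$ | $\kappa$ | $\kappa$ |
| Checkpoint | $\kappa E/(wr)$ | $\kappa E/r$ | $3\kappa E/(mr)$ |

Only the last bound needs an argument. Each $|\psi_i|$ is at most the average of $|\psi|$ on $[i,i+m)$ plus the variation of $\psi$ on that interval. Indices at least $m$ apart give disjoint intervals. Thus, for every $j$,
$$\sum_{t\in\mathcal T}|\psi_{t-j}|\le\frac Em+\frac{2E}w\le\frac{3E}m .$$
Convolution with $R$ costs a factor of at most $\kappa$. In case (c), use $\sum_{i\ge0}\alpha^{im}\le1+\kappa w/m$.

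For a nonnegative block, each Gram entry is at most the largest entry times the largest column sum. Each Gram row sum is at most the largest row sum times the largest column sum. Admissibility gives $3E^2/(mr^2)\le3\gamma'^2\le\gamma'$. Hence (2) holds with the constant $\kappa^2(1+\gamma')\le1+\gamma$.

**Step 4: Removing adaptivity.** List the primed noise vectors in order of use as $Z_1,\dots,Z_M$. Each shift depends on $b$ and on earlier unprimed noise. Given $b$, the change of variables is triangular and invertible. We may therefore write the $i$th shift as $a_i(b,Z_{<i})$, with $\|a_i\|\le(Ab)_i/\sigma$.

The released checkpoints are the same function of $Z$ under both datasets. Under $D$, $Z$ is standard Gaussian. Under $D'$, its density relative to the standard Gaussian is
$$\mathcal L=\sum_b\Pr(b)\prod_{i=1}^M\exp\big(\langle a_i,Z_i\rangle-\|a_i\|^2/2\big).$$
Work under $D$. For $i=M,M-1,\dots,1$, replace the $i$th factor by
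$$\exp\big((Ab)_i\zeta_i/\sigma-(Ab)_i^2/(2\sigma^2)\big),$$
where the $\zeta_i$ are fresh standard Gaussian scalars.

At the $i$th replacement, condition on $Z_{<i}$ and $\zeta_{>i}$. This fixes all other factors. The family $\langle a_i(b,Z_{<i}),Z_i\rangle$, indexed by $b$, is then centered Gaussian with covariances at most $(Ab)_i(Ab')_i/\sigma^2$. By Lemma 1, the replacement cannot decrease $\mathbb EF(\mathcal L)$ for convex $F$ of at most linear growth.

The final expression is the likelihood ratio of $(P_A,Q_A)$. The choices $F(x)=(x-e^\epsilon)_+$ and $F(x)=(1-e^\epsilon x)_+$ give the two inequalities of Definition 1. $\square$

**Remark (Poisson sampling).** Suppose each sample joins each batch independently with probability $q$, and $B=qn$ is a public divisor. Then (3) holds with $C$ in place of $2C$, so $\sigma=B\sigma_{DP}/C$. Except with probability $\delta/2$, no batch contains more than $2B+\ell$ samples of $D$. Conditioning on these batches proves Theorem 1 with $\lambda$ replaced by $(2+\ell/B)\eta L$ and $\delta$ by $2\delta$ in case (a). Case (b) needs neither change.

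## Appendix C: Proof of Lemma 4

By (2), each $(Kb)_j$ is a sum of independent variables in $[0,2/w]$ with total mean at most $2q$. Using $e^x\le1+2x$ on $[0,1]$ and Markov's inequality,
$$\Pr\big[(Kb)_j>4q+2\ell/w\big]\le e^{-\ell},\qquad\Pr\Big[\sum_jb_j>2qT+\ell\Big]\le e^{-\ell}. \tag{5}$$

**First claim.** Outside an event of probability $\delta_0\le(T+1)e^{-\ell}\le\delta$,
$$\|Ab\|^2=\sum_jb_j(Kb)_j\le8(qT+\ell)(q+\ell/w).$$
Hence $P_A=(1-\delta_0)P_1+\delta_0P_2$, where $(P_1,Q_A)$ is $(\mu,0)$-GDP. Multiplying its two DP inequalities by $1-\delta_0$ proves the claim.

**Second claim.** Put $\bar A=A/\sigma$ and $\mu=(1+\gamma)\mu_{\rm full}$. Let $W_t$, $0\le t\le1$, be a standard Brownian motion with one coordinate per row of $A$. Let $P$ be the law of the path $Y_t=t\bar Ab+W_t$, and $Q$ the law of $Y_t=W_t$. The endpoint $\sigma Y_1$ has law $P_A$ or $Q_A$, so it suffices to treat $(P,Q)$.

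The likelihood ratio up to time $t$ is
$$\mathcal L_t=\sum_b\Pr(b)\exp\big(\langle\bar Ab,Y_t\rangle-t\|\bar Ab\|^2/2\big).$$
By Itô's formula, $d\mathcal L_t=\mathcal L_t\langle\bar A\pi_t,dY_t\rangle$, where $\pi_t$ is the posterior mean of $b$.

Let $t^*$ be the first time at which some coordinate of $\bar A^\top Y_t$ reaches $\gamma/4$. Because $K$ is entrywise nonnegative, the posterior odds of $b_j=1$, given all other entries of $b$, are at most
$$\frac q{1-q}\exp\big((\bar A^\top Y_t)_j\big).$$
Up to time $t^*$, every entry of $\pi_t$ is therefore at most $qe^{\gamma/4}$. Since $A$ is nonnegative,
$$\|\bar A\pi_t\|\le qe^{\gamma/4}\|\bar A\mathbf 1\|\le qe^{\gamma/4}\sqrt{(1+\gamma)T}/\sigma\le\mu . \tag{6}$$

*The stopped pair is Gaussian DP.* This step is the fully adaptive composition argument (Smith and Thakurta 2022). Let $\hat P$ have density $\mathcal L_{t^*\wedge1}$ relative to $Q$. By (6), this density is $e^{M-V/2}$, where $M$ is the final value of a continuous $Q$-martingale with quadratic variation $V\le\mu^2$.

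For an independent standard Gaussian $\zeta$, put $N=M+\sqrt{\mu^2-V}\,\zeta$. Since $\mathbb Ee^{aM-a^2V/2}=1$ for every real $a$, we have $N\sim\mathcal N(0,\mu^2)$. Also $\mathbb E[e^{N-\mu^2/2}\mid Y]=e^{M-V/2}$. Jensen's inequality, applied to the two functions $F$ of Appendix B, shows that $(\hat P,Q)$ is $(\mu,0)$-GDP.

*Stopping is unlikely.* Put $\chi=(q+\ell/w)/\sigma^2\le\gamma^2/100$. Under $P$,
$$(\bar A^\top Y_t)_j=t(Kb)_j/\sigma^2+(\bar A^\top W_t)_j .$$
By (5), the first term exceeds $4\chi$ with probability at most $e^{-\ell}$. The second is a Brownian motion with variance rate at most $2/(w\sigma^2)$, so its maximum exceeds $2\sqrt\chi$ with probability at most $e^{-\ell}$. Since $4\chi+2\sqrt\chi<\gamma/4$, a union bound gives $P(t^*\le1)\le\delta$. The same bound holds under $Q$.

Finally, $P$ and $\hat P$ agree on $\mathcal E=\{t^*>1\}$. For any event $S$,
$$P(S)\le\hat P(S)+\delta\le e^\epsilon Q(S)+\delta_\mu(\epsilon)+\delta,$$
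$$Q(S)\le Q(S\cap\mathcal E)+\delta\le e^\epsilon P(S)+\delta_\mu(\epsilon)+\delta.\qquad\square$$

## Appendix D: Proof of Corollary 2

Take $\eta=\Lambda/(LT)$ and $\sigma_{DP}=4C\sqrt T/(n\mu)$, so that $\sigma=2q\sqrt T/\mu$. Take $\gamma=1$, $p=0$, $m=w=\lceil200\ell/\sigma^2\rceil$ and $r=10\sqrt w$. The hypotheses give $\sigma^2\ge200q$ and
$$10\lambda w\le\frac{10\Lambda}T+\frac{500\,\ell\Lambda\mu^2}{(qT)^2}\le1 .$$
Theorem 1(ii) gives the privacy claim.

Since $(a-C)_+\le a^2/(4C)$, the mean clipped gradient is within $G^2/(4C)$ of $\nabla f$. Its minibatch estimate has variance at most $C^2/B$. The descent lemma with $\eta\le1/L$ gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2\Delta}{\eta T}+\frac{G^4}{16C^2}+\lambda\Big(\frac{C^2}B+d\sigma_{DP}^2\Big).$$
The checkpoint noise changes the gradient by at most $\lambda^2r^2d\sigma_{DP}^2\le10\lambda d\sigma_{DP}^2$ in mean square. With our parameters and $BT\ge\Gamma^{-2}$, every term except the bias term is $O(\sqrt{L\Delta}\,C\Gamma)$. $\square$

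## Appendix E: Proof of Theorem 2

Parts (a) and (b) share a construction. Let $F:\mathbb R\to[-1,1]$ be $\lambda$-Lipschitz, and put $s_0=\eta C/(2B)$. Give each sample of $D$ a loss with derivative $-\frac C{2B}F(x/s_0)$. Give $\xi^*$ the same derivative minus $C/2$. These losses are $L$-smooth and $C$-Lipschitz.

Put $X_t=x_t/s_0$ and $\nu=4\sigma$. After changing the sign of the noise,
$$X_{t+1}=X_t+(h*y)_t,\qquad y_t=F(X_t)+b_t+\nu g_t,\qquad\tilde X_T=X_T+\nu r\tilde g .$$
Under $D$ we have $b=0$. Under $D'$ the $b_t$ are independent $\mathrm{Bernoulli}(q)$ variables.

### Part (a): a switch triggered by the first batch

Let $w=\lceil w_*\rceil\le2w_*$ and $M(t)=\sum_{j<t}h_j$. The filter $h$ is the law of a sum $J$ of $p$ independent geometric variables on $\{0,1,\dots\}$ with success probability $1/\tau$. The event $J<t$ requires each of them to be below $t$, and holds if each is below $\lceil t/p\rceil$. Thus
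$$(2p)^{-p}\min\{1,t/\tau\}^p\le M(t)\le\min\{1,t/\tau\}^p . \tag{7}$$
Write $M=M(w)$. The definition of $w_*$ gives $\lambda wM\ge(2p)^{-p}$.

Put $N=2^{p+1}+4$ and $\phi=(2pN)^{-p}/(8w)$. Let $F=-\phi$ below $M/4$, let $F=\phi$ above $M/2$, and interpolate linearly. The slope is $8\phi/M\le\lambda$. With $Y_j=\sum_{i\le j}y_i$, we have
$$X_t=\sum_{j<t}h_{t-1-j}Y_j .$$
Let $\mathcal E$ be the event that $|\nu\sum_{i\le j}g_i|\le\frac\phi2(j+1+w)$ for all $j$. By the maximal inequality for exponential martingales, $\Pr(\mathcal E^c)\le2e^{-\phi^2w/(2\nu^2)}$.

*Under $D$.* We show by induction that $X_t\le M/4$ on $\mathcal E$. If this holds before time $t$, then
$$X_t\le\frac\phi2\sum_{j<t}h_{t-1-j}(w-1-j). \tag{8}$$
For $t\le Nw$, (7) bounds the right side by $\frac{\phi w}2M(Nw)\le M/4$.

For $t>Nw$, let $h^*=\max_{j<w}h_{t-1-j}$. The positive terms of the sum total at most $w^2h^*$. The formula $h_i=\binom{i+p-1}{p-1}\tau^{-p}(1-1/\tau)^i$ gives $h_i\ge2^{-p}h_{i'}$ whenever $i'/2\le i\le i'$. Each term with $2w\le j\le(t-1)/2$ is therefore at most $-2^{-p}wh^*$. There are at least $2^pw$ such terms, so $X_t\le0$. This completes the induction.

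At $t=T$, (8) gives
$$X_T\le\frac\phi2\,\mathbb E[(w-T+J)\mathbf 1_{J<T}]\le\frac\phi2(w-T+p\tau)\le-\frac{\phi T}4 .$$
Since $r^2\le T$ and $T\ge2w$, it follows that
$$\Pr\nolimits_D[\tilde X_T\ge0]\le\pi:=3e^{-\phi^2w/(16\nu^2)} .$$

*Under $D'$.* Suppose that $b_0=1$ and $\mathcal E$ holds. For $j<w$, we have $Y_j\ge1-2\phi w\ge1/2$. Suppose that $t\ge w$ and $Y_j\ge1/2$ for all $j<t$. Then $X_i\ge M/2$ for $w\le i\le t$, so
$$Y_t\ge1-\phi w+\phi(t+1-w)-\tfrac\phi2(t+1+w)\ge1-2\phi w\ge1/2 .$$
Hence $X_T>0$.

If $\pi\le1/2$, we obtain $\Pr_{D'}[\tilde X_T\ge0]\ge q/4$, and DP forces $e^\epsilon\ge q/(8\pi)$. The same inequality is trivial if $\pi>1/2$. Taking logarithms proves (a).

### Part (b): a periodic loss that counts participations

Let $F=-\lambda\varphi$, where $\varphi$ is the odd, $1$-periodic triangle wave with $\varphi(X)=X$ on $[-1/4,1/4]$. By periodicity, the run on $D'$ equals the run on $D$ with the same noise, shifted by $\sum_{j<t}b_j$. It remains to show that the run on $D$ stays near zero.

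We construct integers $J_t$ and numbers $Q_t\in[0,1/8]$ with $X_t\le J_t+1/8+Q_t$. Start from $J_0=Q_0=0$ and put
$$Q'=\max\{0,\ Q_t+\nu g_t-\lambda/8\}.$$
The map $X\mapsto X-\lambda\varphi(X)$ is nondecreasing, and $\varphi(J_t+1/8+Q_t)\ge1/8$. Thus $X_{t+1}\le J_t+1/8+Q'$. If $Q'\le1/8$, keep $J_{t+1}=J_t$ and set $Q_{t+1}=Q'$. Otherwise increase $J$ by $\lceil Q'\rceil\le8Q'$ and set $Q_{t+1}=0$.

At each increase, $Q'$ equals $S_I=\sum_{t\in I}(\nu g_t-\lambda/8)$ for an interval $I$, and these intervals are disjoint. Since $\theta=\lambda/(128\nu^2)$, every fixed interval satisfies
$$\mathbb E\big[e^{8\theta S_I}\mathbf 1_{S_I>1/8}\big]\le e^{-\theta}\,\mathbb Ee^{16\theta S_I}=e^{-\theta-\theta\lambda|I|}.$$
Sum over all families of disjoint intervals, using independence and $e^{-\theta}\le q\lambda$:
$$\mathbb Ee^{\theta J_T}\le\Big(1+\frac{e^{-\theta}}{\theta\lambda}\Big)^T\le e^{qT/\theta}.$$
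Because $X_T\le J_T+1/4$, $qT\ge16$ and $\theta\ge6$, Markov's inequality gives $\Pr_D[X_T\ge qT/8]\le e^{-\theta qT/16}$. The bound on $r$ gives $\Pr[\nu r\tilde g\ge qT/8]\le e^{-\theta qT}$.

Declare membership when $\tilde X_T\ge qT/4$. The false positive probability is at most $2e^{-\theta qT/16}$. The law of $\tilde X_T$ under $D$ is symmetric, and $\Pr[\sum_tb_t<qT/2]\le e^{-qT/8}$. The false negative probability is therefore at most
$$e^{-qT/8}+2e^{-\theta qT/16}\le\min\{1/4,\ 3e^{-qT/8}\}.$$
DP now forces $\epsilon\ge\theta qT/16-\ln4\ge\theta qT/32$.

### Part (c): a fine pattern left by the last batch

Give all samples of $D$ zero loss. With $a=\eta\sigma_{DP}\sqrt{1+r^2}$, give $\xi^*$ the loss
$$-\frac{Ca}{\sqrt d}\sum_{j=1}^d\cos(x_j/a).$$
It is $C$-Lipschitz, and it is $L$-smooth for large $d$. Put $v=1/(1+r^2)$ and $\alpha=\sqrt v/(2\sigma\sqrt d)$. Given $b$, the coordinates of $x_t/a$ are independent copies of
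$$X_{t+1}=X_t-b_t\alpha\sin X_t+\sqrt v\,g_t,\qquad\tilde X_T=X_T+r\sqrt v\,\tilde g .$$
For $\alpha\le1$, Taylor's theorem gives $\cos(X-\alpha\sin X)\ge\cos X+\frac\alpha2\sin^2X$. Conditionally on $b$, therefore,
$$\mathbb E\cos X_{t+1}\ge e^{-v/2}\Big(\mathbb E\cos X_t+\frac{b_t\alpha}2\,\mathbb E\sin^2X_t\Big).$$
The variable $X_{T-1}$ is within $T\alpha$ of a centered Gaussian with variance $(T-1)v\ge1$. For large $d$, this gives
$$\mathbb E\sin^2X_{T-1}\ge\frac{1-e^{-2}}2-T\alpha\ge0.42 .$$
Under $D$, we have $\mathbb E\cos\tilde X_T=c_0:=e^{-(T+r^2)v/2}$. Given any $b$ with $b_{T-1}=1$, this expectation is at least $c_0+0.21e^{-1/2}\alpha\ge c_0+\alpha/8$.

Declare membership when the average of the $d$ cosines exceeds $c_0+\alpha/16$. By Hoeffding's inequality, this event has probability at most
$$\pi=e^{-d\alpha^2/512}=\exp\Big(-\frac1{2048\,\sigma^2(1+r^2)}\Big)$$
under $D$, and at least $q(1-\pi)$ under $D'$. If $\pi\le1/2$, DP forces $e^\epsilon\ge q/(4\pi)$. Otherwise this inequality is trivial. Taking logarithms proves (c). $\square$
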